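# Stochastic Programs with Recourse: How Discontinuous Can the Objective Be?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Walkup and Wets [9] proved that the objective of a stochastic linear program with recourse is lower semicontinuous whenever it avoids the value $-\infty$. They also gave an example in the plane with one point of discontinuity. This paper determines when their theorem can be improved to continuity, and how much worse their example can be made. Suppose the recourse matrix has full row rank, and leave the right-hand side and an affine cost term free. Then the worst possible set of discontinuities in $R^n$ is empty, or has dimension $n-2$, or has dimension $n-1$. One measure on the unit sphere decides which.

Let $n\ge2$ and let $\xi=(q,W,T,p,c,\gamma)$ be random, where $W$ is $m\times l$ and $T$ is $m\times n$. Put

$$Q(x,\xi)=\inf\{q\cdot y\mid Wy=p-Tx,\ y\ge0\},$$

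$$f(x,\xi)=\gamma+c\cdot x+Q(x,\xi),\qquad z(x)=Ef(x,\xi).$$

As in [9], an expectation is $+\infty$ if the positive part is not integrable. We write $K=\{x\mid z(x)<+\infty\}$, and $\Delta$ for the set of points at which the restriction of $z$ to $K$ is discontinuous. Throughout we assume that, almost surely,

$$\operatorname{rank}W=m\quad\text{and}\quad D=\{\pi\mid W^{\top}\pi\le q\}\ne\emptyset. \tag{1}$$

Without the second condition $z$ would be nowhere finite. No moments are assumed.

Our continuity criterion rests on a lemma about convex functions. Given a finite set $F\subset R^n$, call $u$ and $v$ *concordant* if $e\cdot u$ and $e\cdot v$ have the same sign ($+$, $-$ or $0$) for each $e\in F$.

**LEMMA.** *Let $z:R^n\to R\cup\{+\infty\}$ be convex, with effective domain $K$. Suppose there are a finite set $F$ and a constant $L$ such that*

$$z(x+u)+z(x+v)\le z(x)+z(x+u+v)+L(|u|+|v|) \tag{2}$$

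*whenever $u,v$ are concordant and the four points lie in $K$. Then $z$ is upper semicontinuous relative to $K$.*

To each ordered pair $(\pi,\pi')$ of adjacent vertices of $D$ we attach the *jump* $a=T^{\top}(\pi-\pi')$. Let $J$ be the list of nonzero jumps, and write $\hat a=a/|a|$. The *jump measure* on the unit sphere $S$ of $R^n$ is

$$\nu(A)=E\sum_{a\in J,\ \hat a\in A}|a|.$$

It depends only on the distribution of $(q,W,T)$ and may be infinite. Let $S_\infty$ be the closed set of points all of whose neighborhoods have infinite measure. The decisive condition is

$$\int_S\operatorname{dist}(\sigma,F)\,d\nu(\sigma)<\infty\quad\text{for some finite nonempty }F\subset S. \tag{3}$$

Since (3) forces $S_\infty\subset F$, exactly one of the three cases below occurs. We denote $d$-dimensional Hausdorff measure by $\mathcal H^d$.

**THEOREM 1.** *Fix a distribution of $(q,W,T)$ satisfying (1). Consider all programs with this marginal distribution for which $z>-\infty$ everywhere.*

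*(a) If (3) holds, then $\Delta$ is empty for every such program.*

*(b) If (3) fails and $S_\infty$ is at most countable, then $\Delta$ has $\sigma$-finite $\mathcal H^{n-2}$ measure for every such program. For some such program $\Delta$ contains an $(n-2)$-dimensional ball.*

*(c) If $S_\infty$ is uncountable, then $\mathcal H^{n-1}(\Delta)>0$ for some such program.*

The dimension in (c) is the largest possible, because $\Delta$ lies in the relative boundary of a convex set.

The closest earlier criteria concern fixed $W$. A proper objective is then Lipschitz on $K$ if the data have finite variances [8, Theorem 4.5], or under the weak covariance condition of [10]. These hypotheses make $|q||T|$ integrable, and hence make $\nu$ finite. Condition (3) yields only continuity, but it allows $\nu$ to be infinite and is necessary as well as sufficient.

Gale, Klee and Rockafellar [2] obtain upper semicontinuity from polyhedrality of the domain, which is not available here. Murota and Shioura [5] prove continuity on the domain for closed proper M-convex and L-convex functions. Inequality (2) with $L=0$ is essentially the cone superadditivity of [3], a relative of ultramodularity [4].

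The lemma is proved in §2, and Theorem 1 in §§3 and 4. Section 5 treats programs with $\gamma=0$ and $c=0$, and gives the corresponding trichotomy when only the distribution of $(W,T)$ is prescribed. It also contains the following consequences, always under (1) and $z>-\infty$.

- If $W$ and $T$ are fixed, the objective is continuous on $K$ for every distribution of $(q,p)$.
- If $q$ and $W$ are fixed and the columns of $T$ are pairwise independent, moments of $T$ of order $1/2$ suffice for continuity. No smaller order does.
- With $W$ fixed and all moments of order less than $2$ finite, the objective can be discontinuous at almost every point of a sphere.

## 2. Proof of the lemma

We use two standard facts here and later [6, Theorems 10.1 and 10.2]. A finite convex function on a relatively open convex set is continuous. A finite convex function on a simplex is upper semicontinuous.

*Proof of the lemma.* Translate the point under consideration to $0\in K$. Concordance divides $R^n$ into finitely many convex classes. It therefore suffices to consider a sequence $u_k\to0$ lying in $K\cap P$ for a single class $P$.

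The affine hull of $K\cap P$ contains $0$, so it is a linear subspace. Let $v$ lie in the relative interior of $K\cap P$. Then $v+u_k$ lies in this relative interior for large $k$, and $z(v+u_k)\to z(v)$. By (2),

$$\limsup z(u_k)\le z(0)+L|v|.$$

Since $0$ is in the closure of $K\cap P$, we may take $v$ arbitrarily small. ∎

## 3. Proof of Theorem 1: continuity

By (1), the cone $\operatorname{pos}W=\{Wy\mid y\ge0\}$ has interior points, and $D$ has at least one and at most $N=\binom lm$ vertices. They are basic solutions, so they can be listed as Borel functions of the data. Let $\varphi(w)$ be the maximum of $\pi\cdot w$ over these vertices. By duality, $Q(x,\xi)=\varphi(p-Tx)$ if $p-Tx\in\operatorname{pos}W$, and $Q(x,\xi)=+\infty$ otherwise.

The recession cone of $D$ is the polar of $\operatorname{pos}W$. Hence $w$ is interior to $\operatorname{pos}W$ exactly when the face of $D$ maximizing $\pi\cdot w$ is nonempty and bounded.

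In this section $z>-\infty$ everywhere. Thus $f(x,\xi)$ is integrable for each $x\in K$, and $z$ is convex and lower semicontinuous by the lemma of [9].

**PROPOSITION 1.** *Let $F\subset S$ be finite and nonempty. For each $\xi$ satisfying (1), the function $f(\cdot,\xi)$ satisfies (2) on its effective domain with the constant*

$$L(\xi)=\sum_{a\in J}|a|\operatorname{dist}(\hat a,F).$$

*Proof.* Put $w=p-Tx$, $U=-Tu$ and $V=-Tv$. We must bound from below

$$M=\varphi(w+U+V)-\varphi(w+V)-\varphi(w+U)+\varphi(w).$$

Vectors at which two vertices tie lie in finitely many hyperplanes. Vectors at which three affinely independent vertices tie lie in finitely many subspaces of codimension $2$. So there is a finite union $Z$ of hyperplanes such that, for $w'\notin Z$, the segment $[w',w'+V]$ misses these subspaces and has no tie at either end.

Since $\varphi$ is continuous, we may perturb $w$ by a small interior vector of $\operatorname{pos}W$. We may thus assume that $w\notin Z$ and that $w+sU+tV$ is interior to $\operatorname{pos}W$ for $0\le s,t\le1$. Then $w+sU\notin Z$ for all but finitely many $s$.

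Fix such an $s$ and let $t$ increase from $0$ to $1$. The optimal vertex moves along edges of $D$ and never returns to a vertex it has left. A step from $\pi$ to $\pi'$, with jump $a$, satisfies

$$(\pi'-\pi)\cdot V=a\cdot v>0,\qquad(\pi'-\pi)\cdot U=a\cdot u.$$

The derivative in $s$ of $\varphi(w+sU+V)-\varphi(w+sU)$ is the sum of $a\cdot u$ over these steps. Integrating,

$$M=\sum_{a\in J}(a\cdot u)\,\mu_a,$$

where $\mu_a\le1$ is the measure of the set of $s\in[0,1]$ for which the corresponding step occurs.

Consider a negative term, so that $a\cdot u<0<a\cdot v$. The step can occur only if

$$(\pi'-\pi)\cdot w+s\,a\cdot u+t\,a\cdot v=0$$

for some $t\in[0,1]$. This confines $s$ to an interval of length $a\cdot v/|a\cdot u|$. The term is therefore at least $-\min(|a\cdot u|,\,a\cdot v)$.

Write $a=|a|e+h$, where $e\in F$ and $|h|=|a|\operatorname{dist}(\hat a,F)$. If $e\cdot u\ge0$, then $|a\cdot u|\le|h||u|$. If $e\cdot u<0$, concordance gives $e\cdot v<0$, and so $a\cdot v\le|h||v|$. Summing, we obtain $M\ge-L(\xi)(|u|+|v|)$. ∎

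*Proof of (a).* The integral in (3) equals $EL(\xi)$. Taking expectations in Proposition 1 gives (2), and the lemma applies. ∎

For (b) we need a local statement.

**PROPOSITION 2.** *Suppose $K$ has interior points. Let $x_0\in K$ be a boundary point at which $K$ has a unique outer unit normal $\theta$. If $\theta\notin S_\infty$, then $x_0\notin\Delta$.*

*Proof.* Take $x_0=0$. Choose $\varepsilon\in(0,1)$ with $\nu\{\sigma\mid|\sigma-\theta|<\varepsilon\}<\infty$. For every unit vector $\sigma\ne\theta$ there is $y\in K$ with $\sigma\cdot y>0$. By compactness there are $y_1,\dots,y_k\in K$ and $\eta>0$ such that

$$\max_{1\le i\le k}\sigma\cdot y_i\ge2\eta\quad\text{for all }\sigma\in S\text{ with }|\sigma-\theta|\ge\varepsilon. \tag{4}$$

Choose $y_0\in\operatorname{int}K$ with $|y_0|<\eta$. Enlarge the list $y_1,\dots,y_k$ within $K$ so that $y_0$ is interior to its convex hull. The random variable

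$$R=\sum_{i=0}^k|f(y_i,\xi)|+\sum_{a\in J,\ |\hat a-\theta|<\varepsilon}|a|$$

is integrable. Fix $\xi$ with $R<\infty$. Below, $\kappa$ denotes constants independent of $\xi$.

Each vertex $\pi$ gives an affine minorant $\gamma+c\cdot x+\pi\cdot(p-Tx)$ of $f(\cdot,\xi)$, with gradient $g_\pi=c-T^{\top}\pi$. Call $\pi$ *active* at $x$ if this minorant equals $f(x,\xi)$. Let $\mathcal V$ be the set of vertices active somewhere in the convex set

$$Y=\{x\mid|x|\le\eta,\ f(x,\xi)<\infty\}.$$

The vertices active at one point are the vertices of a face of $D$, so they are connected by edges. The regions of activity form a finite, relatively closed cover of the connected set $Y$. It follows that $\mathcal V$ induces a connected subgraph of the graph of $D$.

Let $\pi_0$ be active at $y_0$. The inequalities $g_{\pi_0}\cdot(y_i-y_0)\le R$ give $|g_{\pi_0}|\le\kappa R$. Consequently $f(\cdot,\xi)\ge-\kappa R$ on $Y$.

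Now let $\pi,\pi'\in\mathcal V$ be adjacent. Their jump is $a=g_{\pi'}-g_\pi$. If $a=0$ or $|\hat a-\theta|<\varepsilon$, then $|a|\le R$. Otherwise let $\pi'$ be active at $x\in Y$, and use (4) to choose $i$ with $\hat a\cdot y_i\ge2\eta$. Then

$$\eta|a|\le a\cdot(y_i-x)\le f(y_i,\xi)-f(x,\xi)+|g_\pi||y_i-x|\le\kappa(R+|g_\pi|).$$

In every case $|g_{\pi'}|\le\kappa(R+|g_\pi|)$. Each vertex of $\mathcal V$ is reached from $\pi_0$ in fewer than $N$ steps, so $|g_\pi|\le\kappa R$ throughout $\mathcal V$.

If $x\in K$ and $|x|\le\eta$, then almost surely $x\in Y$. A vertex active at $x$ then gives $f(x,\xi)\le f(0,\xi)+\kappa R|x|$. Taking expectations proves upper semicontinuity at $0$. ∎

*Proof of the first assertion of (b).* Call a set *small* if it has $\sigma$-finite $\mathcal H^{n-2}$ measure. The relative boundary of a convex set of dimension less than $n$ is small, so we may assume $\dim K=n$. By a theorem of Anderson and Klee [1] (see also [7, §2.2]), the boundary points with more than one outer unit normal form a small set.

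By Proposition 2, every other point of $\Delta$ belongs to one of the countably many sets

$$K_\theta=\{x\in K\mid\theta\cdot x=\sup_{y\in K}\theta\cdot y\},\qquad\theta\in S_\infty.$$

If $\dim K_\theta\le n-2$, then $K_\theta$ is small. If $\dim K_\theta=n-1$, its relative boundary is small. In the latter case let $x$ be a relative interior point of $K_\theta$. Take an $(n-1)$-simplex in $K_\theta$ with $x$ in its relative interior, and join it to an interior point of $K$. The resulting simplex is a neighborhood of $x$ relative to $K$, so $x\notin\Delta$. Thus $\Delta$ is small. ∎

## 4. Proof of Theorem 1: discontinuity

We first construct the examples for integrands $(a\cdot x-b)^+$. We then show that every jump of a recourse problem can be isolated in this form. The first construction below is modeled on [9, §4]. The second raises a convex function on shrinking caps, a device familiar from [2].

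For a random vector $a$ in $R^n$, put $\nu_a(A)=E[\,|a|;\ a\ne0,\ \hat a\in A]$. Call $x$ a *blow-up point* of a function $g$ if $g(x)$ is finite and $g$ takes arbitrarily large finite values in every neighborhood of $x$.

**PROPOSITION 3.** *In each of the following cases there is a Borel function $b=b(a)$, with $|b|\le2|a|$, for which the blow-up points of*

$$g(x)=E(a\cdot x-b)^+$$

*in the open unit ball include the set described.*

*(i) If $\nu_a$ violates (3): an $(n-2)$-dimensional ball.*

*(ii) If the set $S_\infty$ of $\nu_a$ is uncountable: a set of positive $\mathcal H^{n-1}$ measure. If $S_\infty=S$, this set can be almost all of a sphere.*

*Proof.* Both cases use the same selection. Suppose $0\le\psi(a)\le|a|$ on Borel sets $U_1,U_2,\dots$, and $E[\psi(a);\,a\in U_k]=\infty$ for every $k$. Given numbers $M_k$, choose $0=R_0<R_1<\cdots$ so that the sets

$$A_k=U_k\cap\{R_{k-1}<|a|\le R_k\}$$

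satisfy $E[\psi(a);\,a\in A_k]\ge M_k$. These sets are bounded and disjoint. We shall define $b$ on each $A_k$, and put $b=|a|$ elsewhere. Then, on the unit ball,

$$g=\sum_kg_k,\qquad g_k(x)=E[(a\cdot x-b)^+;\ a\in A_k].$$

Each $g_k$ is finite, continuous and nonnegative. In particular, $g$ is lower semicontinuous on the ball.

(i) There is $\theta\in S$ with $\int_U|\sigma-\theta|\,d\nu_a=\infty$ for every neighborhood $U$ of $\theta$. Otherwise a finite subcover of $S$ would yield (3). Take $\theta$ as the first coordinate vector and write $a=(a_1,a')$. Since $|a||\hat a-\theta|\le\sqrt2\,|a'|$ when $a_1\ge0$,

$$E[\,|a'|;\ 0<|a'|\le a_1/k]=\infty\quad\text{for every }k.$$

A second compactness argument, on the unit sphere of $R^{n-1}$, gives a unit vector $\theta'$ such that each of these expectations remains infinite under the further restriction $\bigl|a'/|a'|-\theta'\bigr|<1/k$. Take $\theta'$ as the second coordinate vector and write $a=(a_1,a_2,a'')$. Then the sets

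$$U_k=\{a\mid0<a_2\le a_1/k,\ |a''|\le a_2/k\}$$

satisfy $E[a_2;\,a\in U_k]=\infty$. Make the selection with $\psi=a_2$ and $M_k=1$, and put $b=|a''|$ on every $A_k$.

Let $x=(x_1,x_2,x'')$ be in the open unit ball, and let $a\in A_k$.

- If $x_1=x_2=0$, then $a\cdot x-b\le0$. Hence $g(x)=0$.
- If $x_1<0$, then $a\cdot x-b\le a_1(x_1+1/k)$. Hence only finitely many $g_k(x)$ are nonzero, and $g(x)$ is finite.
- If $x_1=0<x_2$, then $a\cdot x-b\ge a_2(x_2-2/k)$. Hence $g(x)=\infty$.

By lower semicontinuity, for each small $x_2>0$ the finite values $g(x_1,x_2,x'')$ tend to infinity as $x_1\uparrow0$. Every $(0,0,x'')$ with $|x''|<1$ is therefore a blow-up point.

(ii) The uncountable compact set $S_\infty$ carries a nonatomic probability measure. Add its reflection in the origin and unit masses at the coordinate vectors $\pm e_i$. The resulting measure $\tau$ has centroid $0$ and is not concentrated on a great subsphere.

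By Minkowski's existence theorem [7, §8.2], there is a convex body $C$ with interior points whose surface area measure is $\tau$. That is, the boundary points having an outer normal in a Borel set $A$ have $\mathcal H^{n-1}$ measure $\tau(A)$. After rescaling $C$ and $\tau$, we may assume that $C$ lies in the open unit ball.

Let $G$ be the set of boundary points whose outer unit normal is unique and belongs to $S_\infty\setminus\{\pm e_1,\dots,\pm e_n\}$. Then $\mathcal H^{n-1}(G)>0$. Moreover, the supporting hyperplane at any point of $G$ meets $C$ in an $\mathcal H^{n-1}$-null set. If $S_\infty=S$, take instead for $C$ the ball of radius $1/2$ about $0$, and put $G=\partial C$. The same two properties hold.

Choose $x_k\in G$ so that every point of $G$ is the limit of a subsequence, and let $\theta_k$ be the normal at $x_k$. Choose $0<\varepsilon_k\le1/k$ so small that the cap

$$Z_k=\{x\in C\mid\theta_k\cdot(x-x_k)>-3\varepsilon_k\}$$

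satisfies $\mathcal H^{n-1}(Z_k\cap\partial C)\le2^{-k}$. Since $\theta_k\in S_\infty$, we can make the selection with

$$U_k=\{a\ne0\mid|\hat a-\theta_k|<\varepsilon_k\},\qquad\psi=|a|,\qquad M_k=k/\varepsilon_k.$$

Put $b=a\cdot x_k-\varepsilon_k|a|$ on $A_k$. Then $g_k(x_k)\ge k$. For $x\in C\setminus Z_k$ and $a\in A_k$ we have $\hat a\cdot(x-x_k)\le-3\varepsilon_k+2\varepsilon_k$, so $g_k(x)=0$.

An interior point of $C$ belongs to only finitely many caps, because $\varepsilon_k\to0$. The same holds for almost every boundary point, by the Borel–Cantelli lemma. At all these points $g$ is finite. By continuity of $g_k$, there is $x_k'\in\operatorname{int}C$ with $|x_k'-x_k|<1/k$ and $g(x_k')\ge k-1$. Hence almost every point of $G$ is a blow-up point. ∎

**PROPOSITION 4.** *Let $(q,W,T)$ satisfy (1), let $\pi,\pi'$ be equal or adjacent vertices of $D$, and put $a=T^{\top}(\pi-\pi')$. Let $b$ be real, with $b=0$ if $\pi=\pi'$. One can choose $p$, as a Borel function of these data, so that with $c=T^{\top}\pi$ and $\gamma=-\pi\cdot p$,*

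$$f(x,\xi)\ge0\ \text{ for all }x,\qquad f(x,\xi)=(a\cdot x-b)^+\ \text{ for }|x|\le1.$$

*Proof.* Nonnegativity is weak duality. Let $w$ be the sum of the columns of $W$ whose dual constraints are tight at both $\pi$ and $\pi'$. The face of $D$ on which $w$ is maximized is the segment $[\pi,\pi']$. It is bounded, so $w$ is interior to $\operatorname{pos}W$. Put

$$p=tw+b\,\frac{\pi-\pi'}{|\pi-\pi'|^2},$$

omitting the second term if $\pi=\pi'$.

For large $t$ and all $|x|\le1$, the vector $p-Tx$ lies in $\operatorname{pos}W$, and no vertex other than $\pi,\pi'$ is optimal for it. Take the least positive integer $t$ with this property. The property is semialgebraic, so the choice is Borel. The formula follows from $(\pi'-\pi)\cdot(p-Tx)=a\cdot x-b$. ∎

*Completion of the proof of Theorem 1.* Given $(q,W,T)$, choose $(\pi,\pi')$ uniformly among the ordered pairs of adjacent vertices. If $D$ has only one vertex, let $\pi=\pi'$ be that vertex. The random vector $a=T^{\top}(\pi-\pi')$ satisfies $N^{-2}\nu\le\nu_a\le\nu$. So the two measures have the same set $S_\infty$, and they satisfy or violate (3) together.

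Take $b$ from Proposition 3 and $(p,c,\gamma)$ from Proposition 4. Then $z\ge0$ everywhere and $z=g$ on the unit ball. The blow-up points found in Proposition 3 therefore belong to $\Delta$. ∎

## 5. The expected recourse cost can be just as discontinuous

The affine term cannot be omitted from Theorem 1. For example, $E|p-t\cdot x|$ is an expected recourse cost whose domain is empty or affine, so it is continuous there whatever the distribution of $(t,p)$. The term becomes unnecessary, however, if we may choose $q$. For the rest of the paper $\gamma=0$ and $c=0$, so that $z(x)=EQ(x,\xi)$.

**DEFINITION.** A unit vector $r\in R^m$ *splits* $W$ if $r^\perp$ is spanned by columns of $W$ and there are columns strictly on both sides of $r^\perp$. Let $\Theta$ be the set of $\theta\in S$ such that each neighborhood of $\theta$ contains, with positive probability, the direction of a nonzero vector $T^{\top}r$ for which $r$ splits $W$.

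**THEOREM 2.** *Fix a distribution of $(W,T)$ with $\operatorname{rank}W=m$ almost surely. Consider all programs with this marginal distribution that satisfy (1) and have $\gamma=0$, $c=0$ and $z>-\infty$ everywhere. The conclusions of (a), (b) and (c) in Theorem 1 hold according as $\Theta$ is finite, countably infinite or uncountable. The examples can be taken with $q\ge0$.*

*Proof.* The direction of a bounded edge of $D$ splits $W$. Indeed, the constraints tight along the edge have rank $m-1$, and other constraints stop the edge at its two ends. Hence $\nu$ is carried by the closed set $\Theta$. It follows that $S_\infty\subset\Theta$, and that (3) holds if $\Theta$ is finite. The assertions about all programs now follow from Theorem 1.

For the examples, choose $r$ uniformly among the finitely many vectors that split $W$. Let $\lambda>0$ be independent of $(W,T,r)$ with $E\lambda=\infty$, and put

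$$q_j=\lambda\,(r\cdot W_j)^+$$

for each column $W_j$. Making the constraints with $r\cdot W_j=0$ tight defines the face $\{tr\mid0\le t\le\lambda\}$ of $D$. So $\pi=0$ and $\pi'=\lambda r$ are adjacent vertices, with jump $a=-\lambda T^{\top}r$. If no vector splits $W$, put $q=0$ and $\pi=\pi'=0$.

Since $E\lambda=\infty$, and $-r$ splits $W$ whenever $r$ does, the set $S_\infty$ of $\nu_a$ equals $\Theta$. In particular, $\nu_a$ violates (3) if $\Theta$ is infinite. Apply Propositions 3 and 4. Because $\pi=0$, they give $c=0$ and $\gamma=0$. ∎

In particular, if $(W,T)$ takes only finitely many values, a proper objective is continuous on $K$, however heavy the tails of $q$ and $p$ may be.

The example in [9, §4] has jumps $\pm(4^k,\,2^k-4^k)$ with probability $2^{-k}$. Its jump measure has masses of order $2^k$ at distances of order $2^{-k}$ from $\pm(1,-1)/\sqrt2$. It thus belongs to case (b) of Theorem 1. No change of its right-hand side can produce a proper objective with uncountably many discontinuities.

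We finish with two sharp moment thresholds. Both examples use $W=(1,-1)$, $q=(0,\lambda)$ and a single row $T=t^{\top}$, with $\lambda>0$. Then $Q(x,\xi)=\lambda(t\cdot x-p)^+$, and Proposition 3 applies directly with $a=\lambda t$ and $p=b/\lambda$. Note that $|p|\le2|t|$.

**COROLLARY 1.** *There is a program with $W=(1,-1)$ and $q\ge0$ whose coefficients have finite moments of every positive order less than $2$, and for which $\Delta$ contains almost every point of a sphere.*

*Proof.* Let $P(\lambda>s)=s^{-2}$ for $s\ge1$. Put $t=\lambda\omega$, where $\omega$ is uniform on $S$ and independent of $\lambda$. Then $a=\lambda^2\omega$ and $E\lambda^2=\infty$, so $S_\infty=S$. Apply Proposition 3(ii). ∎

**COROLLARY 2.** *Let $q$ and $W$ be fixed and satisfy (1), and suppose $z>-\infty$ everywhere. If the columns $T_j$ are pairwise independent and $E|T_j|^{1/2}<\infty$ for each $j$, then $\Delta$ is empty, whatever $p$ may be.*

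*On the other hand, $\mathcal H^{n-1}(\Delta)>0$ can occur with $q$ and $W$ fixed and with independent, identically distributed entries of $T$ that have finite moments of every positive order less than $1/2$. Here $p$ is allowed to depend on $T$.*

*Proof.* A jump has coordinates $a_j=d\cdot T_j$, where $d$ belongs to a fixed finite set. Take $F=\{\pm e_1,\dots,\pm e_n\}$. If $a_i$ is a coordinate of largest absolute value, then

$$|a|\operatorname{dist}(\hat a,F)\le\sqrt2\sum_{j\ne i}|a_j|\le\sqrt2\sum_{j<k}|a_j|^{1/2}|a_k|^{1/2}.$$

The right side is integrable by pairwise independence, so (3) holds.

For the example take $\lambda=1$, and let $t_1,\dots,t_n$ be independent with $P(t_j>s)=s^{-1/2}$ for $s\ge1$. Let $\theta$ be a unit vector whose first two coordinates are positive and whose other coordinates vanish. Restrict to the event that $t_j\le2$ for all $j\ge3$. In a narrow sector about $\theta$, the density of $(t_1,t_2)$ at large distance $\rho$ from the origin is at least a constant times $\rho^{-3}$.

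Every neighborhood of $\theta$ therefore has $\nu_a$ measure at least a positive multiple of

$$\int_{\rho_0}^\infty\rho\cdot\rho^{-3}\cdot\rho\,d\rho=\infty$$

for some $\rho_0$. Thus $S_\infty$ contains an arc, and Proposition 3(ii) applies. ∎
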